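# One Return Distribution Is Enough: Distributional Reinforcement Learning for Static CVaR over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the static CVaR can be optimized by learning one return distribution per state-action pair, without state augmentation. The method of Lim and Malik (2022) was justified only when a stationary policy is optimal and its return distributions are already known. We remove both requirements for mixing MDPs with noisy rewards and a margin condition. Let $H$ be the effective horizon. Under a linear margin, every iterate after $O(H\log H)$ backups yields a policy whose CVaR is within $\tilde O(H^{-1/2})$ of the best *history-dependent* policy. This holds from any initialization, and even when every stationary policy loses a constant. We also determine what the standard CVaR-greedy strategy optimizes: it is asymptotically twice as risk-averse as the best stationary policy. When near-ties between actions have a positive density, its CVaR gain over risk-neutral control tends to zero, although it gives up expected return. Acting greedily on the average of the mean and the CVaR recovers the best stationary performance.

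## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by an objective that weighs bad outcomes more heavily. A common choice is the static conditional value-at-risk (CVaR), the mean of the worst $\alpha$-fraction of returns. Its optimal policies depend on the rewards collected so far. Exact methods therefore learn values on a state space augmented by a real-valued threshold (Bäuerle and Ott, 2011).

Distributional RL (Bellemare et al., 2017) suggests a shortcut, because one return distribution can be queried at every threshold. Two strategies use it. The *Markov strategy* picks the action whose distribution has the largest CVaR (Dabney et al., 2018; Keramati et al., 2020). Lim and Malik (2022) showed by counterexample that it need not optimize either the static or the dynamic CVaR. They proposed a *threshold strategy*, which tracks the threshold during execution but learns only an unaugmented table of distributions.

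Their analysis assumes that an optimal policy is stationary and that its table is given. They left open what the iteration learns, and whether old thresholds can safely be reused. They also reported that the method can find non-stationary optimal policies, which their theory does not explain.

Our main contribution is to prove that the threshold strategy is asymptotically optimal among all history-dependent policies, in mixing MDPs with noisy rewards and a margin condition (Theorem 1). The iteration need not converge, stale thresholds are allowed after a warm-up and a clipping step, and one table serves every $\alpha$. Even ordinary risk-neutral training produces a good enough table.

Our second contribution is the exact limiting performance of the Markov strategy (Theorem 2). In the regular case, where near-ties have a positive density, the CVaR gains over risk-neutral control are as follows. The unit is a single constant that depends on the MDP, and $-\kappa_\alpha$ is the CVaR of a standard normal variable.

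| Policy | Limiting gain | At $\alpha=0.25$ |
|---|---|---|
| Markov strategy with CVaR | $0$ | $0$ |
| Markov strategy with the average of mean and CVaR | $\kappa_\alpha^2/4$ | $0.40$ |
| Best stationary policy | $\kappa_\alpha^2/4$ | $0.40$ |
| Threshold strategy | $J_2(\alpha)>\kappa_\alpha^2/3$ | $0.73$ |
| Best history-dependent policy | $J_2(\alpha)$ | $0.73$ |

After a review of related works, Section 2 gives the setup, the results and their proofs. Section 3 states the resulting algorithm, Section 4 works out an example, and Section 5 discusses limitations.

### 1.1 Related Works

Distributional methods with guarantees in general MDPs learn on an augmented state space (Bellemare et al., 2023; Ávila Pires et al., 2025; Moghimi and Ku, 2025). So does the CVaR Q-learning of Muni et al. (2026). The risk-level decomposition used by Chow et al. (2015) and Stanko and Macek (2019) is suboptimal in general (Hau et al., 2023). Marthe et al. (2023) show that greedy distributional dynamic programming without augmentation is exact for essentially only linear and exponential utilities. We know of no earlier optimality guarantee for the threshold strategy when the optimal policy is not stationary.

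Limit theorems for controlled chains go back to Mandl (1973). The closest result is that of Laušmanová (1989): in finite chains, the average-optimal policy has asymptotically the best discounted return distribution, on the central limit scale. Yu et al. (2015) use normal approximations to compare stationary policies. The differences we study are $o(\sqrt H)$, so they vanish on that scale.

We use several known tools. These are Fourier analysis of Markov chains (Nagaev, 1957), the variance recursion of Sobel (1982), perturbed test functions (Kushner, 1984), the performance difference identity (Kakade and Langford, 2002), and an action-gap condition (Farahmand, 2011). Threshold tracking is a policy improvement step in the augmented MDP, and our error bound reflects the Newton-like nature of such steps (Puterman and Brumelle, 1979).

## 2 Problem Setup and Main Results

The MDP has a standard Borel state space $\mathcal X$, a finite action set $\mathcal A$, rewards in $[-1,1]$ and an initial state $x_0$. Action $a$ in state $x$ produces $(R,X')\sim p(\cdot|x,a)$. Policies may be randomized and history-dependent. Let $H=1/(1-\gamma)$ and $Z^\pi=\sum_t\gamma^tr_t$. The CVaR is
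$$C_\alpha(Z)=\max_s\Big\{s-\tfrac1\alpha\mathbb E(s-Z)^+\Big\},$$
with the maximum attained at the quantile $q_\alpha(Z)$ (Rockafellar and Uryasev, 2000). We fix $\alpha\in(0,1)$ and put $C_\alpha^*=\sup_\pi C_\alpha(Z^\pi)$.

Let $\phi,\Phi$ be the standard normal density and distribution function. Put $z_\alpha=\Phi^{-1}(\alpha)$, $\kappa_\alpha=\phi(z_\alpha)/\alpha$ and $\kappa_1=0$. A *mixture* is a finite convex combination $\rho=\sum_i\lambda_iC_{\alpha_i}$ with $\alpha_i\in(0,1]$, and we set $\kappa_\rho=\sum_i\lambda_i\kappa_{\alpha_i}$. The mean is the mixture $C_1$.

### 2.1 Distributional RL for CVaR

A *table* $U$ assigns to each pair $(x,a)$ a distribution on $[-H,H]$. We also write $U(x,a)$ for a random variable with that law, and set $W^U(x,s,a)=-\mathbb E(s-U(x,a))^+$. Ties are broken in a fixed order.

> **Algorithm 1** Threshold execution (Lim and Malik, 2022)
>
> 1. Take $a_0\in\arg\max_aC_\alpha(U(x_0,a))$ and set $s_0=q_\alpha(U(x_0,a_0))$.
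> 2. For $t\ge1$, set $s_t=(s_{t-1}-r_{t-1})/\gamma$ and take $a_t\in\arg\max_aW^U(x_t,s_t,a)$.

Tables are learned by backups $U_{n+1}(x,a)\overset D=R+\gamma U_n(X',A')$. The Markov and threshold strategies select, respectively,
$$A'\in\arg\max_{a'}\rho(U_n(X',a')),\qquad A'\in\arg\max_{a'}W^{U_n}\Big(X',\frac{\psi-R}\gamma,a'\Big).\tag{1}$$
In the operator $\widetilde{\mathcal T}_\psi$ of Lim and Malik, $\psi$ is a fixed function of $x$. To cover replay buffers, we let $\psi$ be drawn, independently of $(R,X')$, from a law that depends on $(n,x,a)$.

Let $n_0=\lceil3H\log H\rceil$, so that $\gamma^{n_0}\le H^{-3}$. A sequence $(U_n)$ is *admissible* if $U_0$ is any table, each backup uses one of the rules (1), and the thresholds satisfy the following for a constant $K$.

- **(T1)** For $n<2n_0$, the law of $\psi$ does not depend on $a$.
- **(T2)** For $n\ge n_0$, we have $\psi\ge\min_a\mathbb EU_n(x,a)-K\sqrt H$.

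Risk-neutral distributional value iteration is admissible. So is iteration of $\widetilde{\mathcal T}_\psi$ for any fixed $\psi(x)\ge\max_aQ^*(x,a)-O(\sqrt H)$, where $Q^*$ is the optimal expected return. Indeed, $\mathbb EU_n\le Q^*+2H\gamma^n$ by induction.

### 2.2 Assumptions and Notation

- **(A1) Mixing.** There are $m\ge1$, $\delta\in(0,1)$ and a probability measure $\nu$ such that, from any initial pair and under any policy, the law of $(x_{m-1},r_{m-1},x_m)$ dominates $\delta\nu$.
- **(A2) Noise.** If $(R,X')\sim p(\cdot|x,a)$ and $A'$ is any $\mathcal A$-valued random variable on the same space, then $\mathbb E\operatorname{Var}(R|X',A')\ge\delta$.

(A1) holds with $m=2$ if all the laws $p(\cdot|x,a)$ dominate a common nonzero measure. (A2) holds if the rewards contain a fixed additive independent noise with more than $|\mathcal A|$ possible values.

Write $\operatorname{sp}(f)=\sup f-\inf f$. By (A1), the $m$-th power of the undiscounted Bellman operator contracts the span by the factor $1-\delta$. Hence there are a number $g$ and a function $h$, with $\|h\|_\infty\le2m/\delta$, such that
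$$\Delta(x,a):=g+h(x)-\mathbb E[R+h(X')|x,a]\quad\text{satisfies}\quad\min_a\Delta(x,a)=0.$$
Let $\pi_0(x)$ be a minimizing action, so that $\pi_0$ maximizes the average reward. Let $\operatorname{gap}(x)=\min_{a\ne\pi_0(x)}\Delta(x,a)$.

- **(A3) Margin.** For some $\tau\in(0,1]$, $\Pr(\operatorname{gap}(X')\le t\,|\,x,a)\le Kt^\tau$ for all $x,a$ and $t>0$.

A uniformly bounded density for the gap gives $\tau=1$. We assume (A1)–(A3) throughout.

Let $\mu$ be the invariant law of $\pi_0$, and define
$$S(x,a)=\operatorname{Var}(R+h(X')|x,a),\qquad\sigma^2=\int S(x,\pi_0(x))\,d\mu\ge\delta,\qquad\Sigma^2=\frac{\sigma^2}{1-\gamma^2},$$
$$w(x,a)=\sum_{t\ge0}\big(\mathbb E^{\pi_0}[S(x_t,a_t)|x_0=x,a_0=a]-\sigma^2\big),\qquad\omega(x,a)=\frac{w(x,\pi_0(x))-w(x,a)}2.$$
Both $w$ and $\omega$ are bounded, by (A1). One deviation from $\pi_0$ to $a$ costs $\Delta$ in mean and saves $2\omega$ in variance. The standardized threshold and the approximate advantage are
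$$z(x,s)=\frac{s-gH-h(x)}\Sigma,\qquad\Psi(x,z,a)=-\Phi(z)\Delta(x,a)+\frac{\phi(z)}\Sigma\,\omega(x,a).$$
We also use
$$\epsilon=H^{-\tau/2},\qquad\theta=\frac{(\log H)^2}{\sqrt H},\qquad\mathcal A_\theta(x)=\{a:\Delta(x,a)\le\theta\},$$
$$D(x,a)=\Delta(x,a)+H^{-1/2}\mathbf 1\{a\ne\pi_0(x)\}.$$

Constants, including those written $c>0$, depend only on $m,\delta,K,\tau,\alpha$ and the fixed mixtures in use. We take $H$ larger than such a constant. The symbol $\tilde O$ also hides powers of $\log H$. A term is *negligible*, written "neg", if it is $O(H^{-j})$ for every $j$. All estimates are uniform over states, actions, thresholds and policies. Splitting at $z=-\log H$ shows that, for fixed $j$,
$$(1+|z|)^j\phi(z)+\int_{-\infty}^z(1+|t|)^j\phi(t)\,dt\le\tilde O(1)\Phi(z)+\text{neg}.\tag{2}$$

### 2.3 Comparing Two Actions

A normal approximation of each $U_n(x,a)$ separately is too coarse for our purpose. We need the *difference* between two actions, with an error that is relative in the left tail.

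Call a backup *regular* if $A'$ is a randomized function of $(x,a,R,X')$ that either ignores $a$ or always lies in $\mathcal A_\theta(X')$. Each backup defines a Markov kernel $P_n$ on pairs $y=(x,a)$. We claim:

> **(M)** A product of $m$ regular kernels dominates $\delta'\nu'$, where $\delta'=\delta/2$ and the probability measure $\nu'$ does not depend on the initial pair.

If the rule that selects $a_m$ ignores $a_{m-1}$, apply it to the measure $\delta\nu$ of (A1). Otherwise $a_m=\pi_0(x_m)$ whenever $\operatorname{gap}(x_m)>\theta$. By (A1) and (A3), this event has $\nu$-probability at least $1-K\theta^\tau/\delta\ge1/2$. This proves (M).

**Proposition 1.** *Let $n\ge n_0$, and suppose the backups that produced $U_n$ are regular. Let $Q_n$ and $v_n$ be the means and variances of $U_n$.*

*(a) We have $cH\le v_n=O(H)$ and $\operatorname{sp}(Q_n)+\operatorname{sp}(v_n)=O(1)$.*

*(b) The distribution function of each standardized $U_n(y)$ is within $O(H^{-1/2})$ of $\Phi$.*

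*(c) Fix $x,a,a^\circ$. Put $v=v_n(x,a^\circ)$, $d_1=Q_n(x,a)-Q_n(x,a^\circ)$, $d_2=v_n(x,a)-v$ and $\hat z=(s-Q_n(x,a^\circ))/\sqrt v$. With $E=|d_1|H^{-1/2}+H^{-1}$,*
$$W^{U_n}(x,s,a)-W^{U_n}(x,s,a^\circ)=\Phi(\hat z)d_1-\frac{\phi(\hat z)d_2}{2\sqrt v}+\Phi(\hat z)\tilde O(E)+\text{neg},\tag{3}$$
$$\rho(U_n(x,a))-\rho(U_n(x,a^\circ))=d_1-\frac{\kappa_\rho d_2}{2\sqrt v}+\tilde O(E).\tag{4}$$

*Proof.* Unrolling the backups gives $U_n(y_0)\overset D=\sum_{t<n}\gamma^tr_t+\gamma^nU_0(y_n)$, where $(y_t)$ is a Markov chain with kernels $P_{n-1},\dots,P_0$. The last term is at most $1$ in absolute value. Given the path $(y_t)$, the summands are independent, and the law of $r_t$ depends only on $(t,y_t,y_{t+1})$. Let $M_y(\zeta)=\mathbb Ee^{\zeta U_n(y)}$.

(a) Conditioning on the path and using (A2) gives $v_n\ge\delta\sum_{t<n}\gamma^{2t}\ge cH$.

Call a complex function of $y$ *flat* if it is a nonzero multiple of some $1+e$ with $\|e\|_\infty\le1/4$. We show that $y\mapsto M_y(\zeta)$ is flat for complex $|\zeta|\le\zeta_0:=\delta'/(16m)$.

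Cut the sum into blocks of $m$ rewards, followed by a final block containing fewer than $m$ rewards and the last term. Each block sum $T$ satisfies $|e^{\zeta T}-1|\le\delta'/8$, so the final block gives a flat function. For a preceding block, (M) gives
$$\mathbb E_y[e^{\zeta T}(1+e(y_m))]=1+\delta'\nu'(e)+e_1(y),\qquad|e_1|\le\frac{1-\delta'}4+\frac{5\delta'}{32}\le\frac{|1+\delta'\nu'(e)|}4.$$
Flatness follows by backward induction.

Thus $L_y=\log M_y$, with $L_y(0)=0$, is analytic on the disc. It satisfies $L_y-L_{y'}=O(1)$ and $\operatorname{Re}L_y\le\zeta_0H$. By the Borel–Carathéodory and Cauchy inequalities, on the half disc the first three derivatives of $L_y$ are $O(H)$, and those of $L_y-L_{y'}$ are $O(1)$. Evaluating at zero proves (a).

(b) Choose a small constant $\xi_0>0$. For real $|\vartheta|\le\theta$ and $|\xi|\le\xi_0$, Taylor's formula gives
$$|M_y(\vartheta+i\xi)|\le M_y(\vartheta)e^{-cH\xi^2}.\tag{5}$$
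It also gives $|e^{-i\xi Q_n(y)}M_y(i\xi)-e^{-v_n(y)\xi^2/2}|=O(H|\xi|^3e^{-cH\xi^2})$. By Esseen's smoothing inequality (Feller, 1971, XVI.3), the distance in (b) is at most a constant times $\int H\xi^2e^{-cH\xi^2}d\xi+H^{-1/2}=O(H^{-1/2})$.

(c) We first bound high frequencies. If $|Y|\le1$ and $|\xi|\le1$, then $|\mathbb Ee^{i\xi Y}|\le1-\xi^2\operatorname{Var}(Y)/3$. This follows by symmetrizing and using $1-\cos t\ge t^2/3$ on $[-2,2]$. Conditional independence and the Markov property give, for $|\vartheta|\le\theta$,
$$|M_y(\vartheta+i\xi)|\le e^\theta\prod_{t<n}\sup_{y_t}\mathbb E_{y_t}\Big|\mathbb E\big[e^{\gamma^t(\vartheta+i\xi)r_t}\,\big|\,y_t,y_{t+1}\big]\Big|.$$
Each factor is at most $1+2\gamma^t\theta$. If $\xi_0\le|\xi|\le H^2$, then at least $H/2$ indices $t<n$ have $\gamma^t|\xi|\in[\xi_0/2,\xi_0]$. By (A2), their factors are at most $1+2\gamma^t\theta-\delta\xi_0^2/12$. Therefore
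$$|M_y(\vartheta+i\xi)|\le e^{-cH}\qquad(\xi_0\le|\xi|\le H^2).\tag{6}$$

Suppose that $-\log H\le\hat z\le0$. Put $t_0=\max(1,-\hat z)$ and $\vartheta=t_0/\sqrt v$. Write $M,M^\circ$ for the transforms at $(x,a),(x,a^\circ)$. By Laplace inversion of $y\mapsto y^+$, the left side of (3) equals
$$\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\vartheta}e^{\zeta s}\big[M^\circ(-\zeta)-M(-\zeta)\big]\frac{d\zeta}{\zeta^2}.$$
Put $\zeta=t/\sqrt v$. On the segment $|\operatorname{Im}t|\le\log H$, the derivative bounds give
$$e^{\zeta s}M^\circ(-\zeta)=e^{t\hat z+t^2/2}\big(1+\tilde O(H^{-1/2})\big),$$
$$1-\frac{M(-\zeta)}{M^\circ(-\zeta)}=d_1\zeta-\frac{d_2\zeta^2}2+O(|d_1||\zeta|^2+|\zeta|^3).$$
Moreover $|e^{t\hat z+t^2/2}|=O(\phi(\hat z))e^{-(\operatorname{Im}t)^2/2}$. In particular, $e^{\vartheta s}M(-\vartheta)$ and $e^{\vartheta s}M^\circ(-\vartheta)$ are $O(\phi(\hat z))$.

Outside this segment, the range $|\operatorname{Im}\zeta|\le H^2$ is negligible, by (5), (6) and $\vartheta|s|=\tilde O(\sqrt H)$. The remaining range contributes $O(\phi(\hat z)H^{-2})$. Along $\operatorname{Re}t=t_0$ we have
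$$\frac1{2\pi i}\int e^{t\hat z+t^2/2}\frac{dt}t=\Phi(\hat z),\qquad\frac1{2\pi i}\int e^{t\hat z+t^2/2}dt=\phi(\hat z).$$
This proves (3) with error $\phi(\hat z)\tilde O(E)+\text{neg}$, which suffices by (2).

For $\hat z<-\log H$, every term of (3) is negligible. To see this, apply $|W^{U_n}(x,s,a)|\le\vartheta^{-1}e^{\vartheta s}M(-\vartheta)$ at $\hat z=-\log H$, do the same for $a^\circ$, and use monotonicity in $s$. For $\hat z>0$, apply the preceding argument to $-U_n$ and use $-(s-Z)^+=Z-s-(Z-s)^+$.

Finally, for a level $\alpha_i<1$, the difference of the two CVaRs lies between the values of $\alpha_i^{-1}$ times (3) at the two $\alpha_i$-quantiles. By (a) and (b), both quantiles have $\hat z=z_{\alpha_i}+O(H^{-1/2})$. For $\alpha_i=1$ the difference is $d_1$. Summing over $i$ proves (4). □

### 2.4 What the Backups Learn

All late iterates compare actions in nearly the same way, whether or not they converge. Below, $Z^{\pi_0}$ also denotes the table of return distributions of $\pi_0$.

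**Proposition 2.** *Let $U=Z^{\pi_0}$, or let $U=U_n$ for an admissible sequence and $n\ge4n_0$. With $z=z(x,s)$,*
$$W^U(x,s,a)-W^U(x,s,\pi_0(x))=\Psi(x,z,a)+\tilde O(\epsilon)\Phi(z)D(x,a)+\text{neg},\tag{7}$$
$$\rho(U(x,a))-\rho(U(x,\pi_0(x)))=-\Delta(x,a)+\frac{\kappa_\rho}\Sigma\omega(x,a)+\tilde O(\epsilon)D(x,a),\tag{8}$$
$$\Pr(U(x,a)\le s)=\Phi(z)+\tilde O(\epsilon).\tag{9}$$

*Proof.* Put $e_n=Q_n-gH-h+\Delta$. Taking means in a backup gives
$$e_{n+1}=\gamma P_n(e_n-\Delta)+O(1/H).\tag{10}$$

*Step 1: every backup $n\ge2n_0$ selects from $\mathcal A_\theta(X')$.* We use induction on $n$. All earlier backups are regular, by (T1) and the induction hypothesis. So Proposition 1 applies to $U_j$ for $n_0\le j\le n$.

By (T2) and Proposition 1(a), the threshold $(\psi-R)/\gamma$ has $\hat z\ge-O(1)$. Take $a^\circ$ in (3) or (4) to be the action with the largest mean. It follows that backup $j$ selects an action whose mean is within $O(H^{-1/2})$ of the largest. Hence
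$$e_{j+1}=\mathcal Be_j+O(H^{-1/2}),$$
where
$$\mathcal Be(x,a)=\gamma\mathbb E[\bar e(X')|x,a],\qquad\bar e(x)=\max_a\,(e-\Delta)(x,a).$$

The operator $\mathcal B$ is nonexpansive in the sup norm, and $\inf e\le\bar e\le\sup e$. Since $\Delta\ge0$ vanishes on $\pi_0$,
$$\gamma^m\mathbb E_y^{\pi_0}\bar e(x_m)\le\mathcal B^me(y)\le\gamma^m\sup_\pi\mathbb E_y^\pi\bar e(x_m).$$
By (A1), therefore, $\operatorname{sp}(e_{j+m})\le(1-\delta)\operatorname{sp}(e_j)+O(H^{-1/2})$. Starting from spans of size $O(1)$, we obtain $\operatorname{sp}(e_n)=O(H^{-1/2})$. Comparing the selected action with $\pi_0(X')$ now gives $\Delta(X',A')=O(H^{-1/2})\le\theta$.

The table $Z^{\pi_0}$ forms a constant sequence whose backups select $\pi_0$. It satisfies the conclusion of Step 1, so the next steps cover it too.

*Step 2: means.* For $n\ge2n_0$, (A3) gives $\Pr(A'\ne\pi_0(X'))=\tilde O(\epsilon)$. Thus $P_n\Delta=\tilde O(\epsilon H^{-1/2})$, and (10) becomes $e_{n+1}=\gamma P_ne_n+\tilde O(\epsilon H^{-1/2})$. The linear part contracts the sup norm by $\gamma$ at each step. By (M), it also contracts the span by $1-\delta'$ every $m$ steps. So for $n\ge3n_0$,
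$$\|e_n\|_\infty=\tilde O(\epsilon\sqrt H),\qquad\operatorname{sp}(e_n)=\tilde O(\epsilon H^{-1/2}).$$

*Step 3: variances.* For $n\ge3n_0$, Steps 1 and 2 give
$$v_{n+1}=\gamma^2P_nv_n+\operatorname{Var}(R+\gamma Q_n(X',A'))=\gamma^2P_nv_n+S+\tilde O(H^{-1/2}).$$
We also have $\sigma^2+w(x,a)=S(x,a)+\mathbb E[w(X',\pi_0(X'))|x,a]$. Hence $e'_n=v_n-\Sigma^2-w$ satisfies $e'_{n+1}=\gamma^2P_ne'_n+\tilde O(\epsilon)$. As in Step 2, for $n\ge4n_0$,
$$\|e'_n\|_\infty=\tilde O(\epsilon H),\qquad\operatorname{sp}(e'_n)=\tilde O(\epsilon).$$

*Step 4: substitution.* Apply Proposition 1 with $a^\circ=\pi_0(x)$. We have shown that
$$d_1=-\Delta+\tilde O(\epsilon H^{-1/2}),\quad d_2=-2\omega+\tilde O(\epsilon),\quad\sqrt v=\Sigma(1+\tilde O(\epsilon)),\quad\hat z=z+\tilde O(\epsilon)(1+|z|).$$
Replacing $\hat z$ by $z$ changes $\Phi$ and $\phi$ by $\tilde O(\epsilon)\Phi(z)$ if $|z|\le\log H$, and negligibly otherwise. This proves (7) and (8) for $a\ne\pi_0(x)$, and they are trivial for $a=\pi_0(x)$. The same estimates and Proposition 1(b) give (9). □

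### 2.5 The Threshold Process

Fix a policy $\pi$ and an initial threshold $s_0$. Let $s_{t+1}=(s_t-r_t)/\gamma$ and $z_t=z(x_t,s_t)$. Write $\Psi_t=\Psi(x_t,z_t,a_t)$ and $D_t=D(x_t,a_t)$. We measure the total deviation from $\pi_0$ by
$$N=\mathbb E^\pi\sum_t\gamma^t\Phi(z_t)D_t.$$

On the time scale $H$, the process $z_t$ resembles the diffusion $dY_t=Y_t\,dt+\sqrt2\,dB_t$, where $B$ is a Brownian motion. Started at $z$, this diffusion has $Y_t\sim\mathcal N(e^tz,e^{2t}-1)$. Define
$$\mathcal Gf(z)=\int_0^\infty e^{-t}\,\mathbb E_zf(Y_t)\,dt.$$
Gaussian convolution gives $\mathbb E_z\Phi(Y_t)=\Phi(z)$ and $\mathbb E_z\phi(Y_t)=e^{-t}\phi(z)$. Therefore
$$\mathcal G\Phi=\Phi,\qquad\mathcal G\phi=\tfrac12\phi.\tag{11}$$

Call a measurable function $f(x,z)$ *$j$-tame* if it is absolutely continuous in $z$, vanishes at $z=-\infty$, and satisfies $|\partial_zf|\le b(x)(1+|z|)^j\phi(z)$ for an envelope $b$ with
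$$\sup b=\tilde O(H^{-1/2}),\qquad\sup_{x,a}\mathbb E[b(X')|x,a]=\tilde O(\epsilon H^{-1/2}).$$
Put $\bar f(z)=\int f(x,z)\,d\mu$ and $u_f=H\mathcal G\bar f$.

**Proposition 3.** *If $f$ is 1-tame, then $|u_f'|=\tilde O(\epsilon\sqrt H)$. For every $\pi$ and $s_0$,*
$$\mathbb E^\pi\sum_t\gamma^tf(x_t,z_t)=u_f(z_0)+\tilde O(\epsilon)(1+N).\tag{12}$$

*Proof.* Write $\mathbb E_t$ for expectation given the history through $a_t$. Call an error *small* if it is $\tilde O(\epsilon)(H^{-1}+\Phi(z_t)D_t)$. The expected discounted sum of small errors is $\tilde O(\epsilon)(1+N)$.

With $\eta_t=r_t-g+\gamma h(x_{t+1})-h(x_t)=O(1)$, we have
$$z_{t+1}-z_t=\frac{z_t}{\gamma H}-\frac{\eta_t}{\gamma\Sigma}.\tag{13}$$
If $|z_t|\le\log H$, this increment is $O(H^{-1/2})$. Otherwise, the integral of $(1+|z|)^j\phi(z)$ between $z_t$ and $z_{t+1}$ is negligible.

*Step 1: averaging over states.* Let $f$ be $j$-tame for any fixed $j$. Let $P$ be the state kernel of $\pi_0$, acting with $z$ held fixed, and put $F=\sum_{i\ge0}(P^if-\bar f)$. By (A1), the series converges geometrically. So $F$ is $j$-tame with envelope $b+\tilde O(\epsilon H^{-1/2})$, and $F-PF=f-\bar f$.

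We change $\gamma\mathbb E_tF(x_{t+1},z_{t+1})$ into $PF(x_t,z_t)$ in three moves.

- Replacing $\gamma$ by $1$ costs $\tilde O(\epsilon H^{-3/2})$.
- Replacing $z_{t+1}$ by $z_t$ costs $\tilde O(\epsilon/H)$, by (13).
- Replacing $a_t$ by $\pi_0(x_t)$ costs $\tilde O(\epsilon H^{-1/2})\Phi(z_t)\mathbf 1\{a_t\ne\pi_0(x_t)\}+\text{neg}$, by (2).

All three errors are small. Telescoping, and using $F=\tilde O(H^{-1/2})$, we get
$$\mathbb E^\pi\sum_t\gamma^t\big[f(x_t,z_t)-\bar f(z_t)\big]=\tilde O(\epsilon)(1+N).\tag{14}$$

*Step 2: the resolvent equation.* Now let $j=1$. Define $u$ by $u(-\infty)=u'(-\infty)=0$ and
$$u''(z)=\phi(z)\Big(c_0-\int_0^z\frac{H\bar f'(t)}{\phi(t)}\,dt\Big),$$
where $c_0$ is chosen so that $\int u''=0$. Since $|H\bar f'|\le\tilde O(\epsilon\sqrt H)(1+|z|)\phi$, the function $u$ is bounded, and almost everywhere
$$|u'|+|u''|+|u'''|\le\tilde O(\epsilon\sqrt H)(1+|z|)^3\phi(z).\tag{15}$$
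The function $u-zu'-u''-H\bar f$ has derivative zero and vanishes at $-\infty$, so it is zero. Itô's formula applied to $e^{-t}u(Y_t)$ gives $u=u_f$.

*Step 3: Taylor expansion.* Put $S_0(x)=S(x,\pi_0(x))$. Then
$$\mathbb E_t\eta_t=-\Delta(x_t,a_t)+O(1/H),\qquad\mathbb E_t\eta_t^2=S_0(x_t)+O\big(\mathbf 1\{a_t\ne\pi_0(x_t)\}+1/H\big).$$
Also $1/(2\Sigma^2)=1/(H\sigma^2)+O(H^{-2})$. We claim that, up to a small error,
$$u(z_t)-\gamma\mathbb E_tu(z_{t+1})=\frac1H\Big[u(z_t)-z_tu'(z_t)-\frac{S_0(x_t)}{\sigma^2}u''(z_t)\Big].$$
For $|z_t|\le\log H$, expand $u$ to second order using (13). The remainder is $\tilde O(\epsilon/H)$. The terms caused by the action are $O(|u'|\Delta/\Sigma+|u''|\mathbf 1\{a_t\ne\pi_0(x_t)\}/H)$, and they are small by (15) and (2). For $|z_t|>\log H$, both sides equal $u(z_t)/H+\text{neg}$. This proves the claim.

The function $S_0(x)u''(z)/(H\sigma^2)$ is 3-tame, with $\mu$-average $u''/H$. Sum the claim with weights $\gamma^t$ and apply (14) to this function. We obtain $u(z_0)=\mathbb E^\pi\sum_t\gamma^t\bar f(z_t)+\tilde O(\epsilon)(1+N)$. Applying (14) to $f$ completes the proof. □

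Next we connect these sums to the CVaR. Put $b_0(x)=\theta\,\mathbf 1\{\operatorname{gap}(x)\le\theta\}$. By (A3), this is a valid envelope, and $\mathbb E^\pi\sum_t\gamma^tb_0(x_t)=\tilde O(\epsilon\sqrt H)$.

We have $\partial_z\Psi=-\phi(z)(\Delta+z\omega/\Sigma)$, and $\phi(z)/\Phi(z)=O(\log H)$ for $z\ge-\log H$. It follows that
$$\begin{aligned}a\in\mathcal A_\theta(x):&\quad|\partial_z\Psi|\le b_0(x)(1+|z|)\phi(z),\quad|\Psi|\le2b_0(x),\quad D\le2b_0(x);\\a\notin\mathcal A_\theta(x):&\quad\Psi\le-\tfrac12\Phi(z)D+\text{neg}.\end{aligned}\tag{16}$$
In both cases,
$$\Psi\le-\tfrac12\Phi(z)D+3b_0(x)+\text{neg}.\tag{17}$$
Let $I^\pi(s)=\mathbb E(s-Z^{\pi_0})^+-\mathbb E(s-Z^\pi)^+$ be the reduction in shortfall from the initial state.

**Proposition 4.** *(a) We have $I^\pi(s_0)=\mathbb E^\pi\sum_t\gamma^t\Psi_t+\tilde O(\epsilon)(1+N)$. If $I^\pi(s_0)\ge0$, then $N=\tilde O(\epsilon\sqrt H)$.*

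*(b) For 1-tame $f$, let $\Theta_f(s)=s-\frac1\alpha\mathbb E(s-Z^{\pi_0})^++\frac1\alpha u_f(z(x_0,s))$. Both $\sup_s\Theta_f(s)$ and the value of $\Theta_f$ at any $s$ with $z(x_0,s)=z_\alpha+\tilde O(\epsilon)$ equal*
$$C_\alpha(Z^{\pi_0})+u_f(z_\alpha)/\alpha+\tilde O(H^{1/2-\tau}).$$

*Proof.* (a) Consider the policy that follows $\pi$ for $t$ steps and $\pi_0$ afterwards. Increasing $t$ by one reduces its expected shortfall by
$$\gamma^t\,\mathbb E^\pi\big[W^U(x_t,s_t,a_t)-W^U(x_t,s_t,\pi_0(x_t))\big],\qquad U=Z^{\pi_0}.$$
Summing over $t$ and applying (7) proves the first claim. With (17), it gives $I^\pi(s_0)\le-N/4+\tilde O(\epsilon\sqrt H)$, which proves the second.

(b) By (9) and Proposition 3, $\Theta_f'(s)=1-\Phi(z(x_0,s))/\alpha+\tilde O(\epsilon)$ almost everywhere. Hence $\Theta_f$ increases to the left of a window $|z-z_\alpha|\le\tilde O(\epsilon)$ and decreases to its right. Any such window has length $\tilde O(\epsilon\sqrt H)$ in $s$, and $\Theta_f'=\tilde O(\epsilon)$ on it. So $\Theta_f$ varies there by $\tilde O(\epsilon^2\sqrt H)=\tilde O(H^{1/2-\tau})$, and so does $u_f$. By (9), the window can be chosen to contain $q_\alpha(Z^{\pi_0})$. Evaluating at that point proves the claim. □

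Whenever $N=\tilde O(\epsilon\sqrt H)$, the errors in (12) and in Proposition 4(a) are also $\tilde O(H^{1/2-\tau})$.

### 2.6 Optimality of the Threshold Strategy

**Theorem 1.** *Assume (A1)–(A3). Let $(U_n)$ be any admissible sequence, let $n\ge4\lceil3H\log H\rceil$, and let $\hat\pi$ be the policy that Algorithm 1 executes from $U_n$. Then*
$$C_\alpha^*-C_\alpha(Z^{\hat\pi})=\tilde O(H^{1/2-\tau}).$$
*In particular, for $\tau=1$ the additive loss is $\tilde O(\sqrt{1-\gamma})$.*

The returns here are not normalized: they range over $[-H,H]$.

*Proof.* Let $f^*(x,z)=\max_{a\in\mathcal A_\theta(x)}\Psi(x,z,a)\ge0$. By (16), $f^*$ is 1-tame, and $\Psi\le f^*+\text{neg}$ for every action. We show that both $C_\alpha^*$ and $C_\alpha(Z^{\hat\pi})$ equal
$$C_\alpha(Z^{\pi_0})+u_{f^*}(z_\alpha)/\alpha+\tilde O(H^{1/2-\tau}).\tag{18}$$

*Upper bound.* For every policy $\pi$ and every $s$,
$$I^\pi(s)\le u_{f^*}(z(x_0,s))+\tilde O(H^{1/2-\tau}).$$
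This is immediate if $I^\pi(s)<0$, and otherwise follows from Propositions 4(a) and 3. Hence $C_\alpha(Z^\pi)\le\sup_s\Theta_{f^*}(s)+\tilde O(H^{1/2-\tau})$. By Proposition 4(b), $C_\alpha^*$ is at most (18).

*Lower bound.* Take the threshold $s_0$ of Algorithm 1. By (9), $z_0=z_\alpha+\tilde O(\epsilon)$. By (8), $a_0\in\mathcal A_\theta(x_0)$, so $D_0\le2\theta$ and $\Psi_0\ge f^*(x_0,z_0)-4\theta$.

For $t\ge1$, the action $a_t$ maximizes $W^{U_n}(x_t,s_t,\cdot)$. Comparing it through (7) with the action that attains $f^*$ gives
$$\Psi_t\ge f^*(x_t,z_t)-\tilde O(\epsilon)\big(\Phi(z_t)D_t+b_0(x_t)\big)-\text{neg}.\tag{19}$$
Together with (17) and $f^*\ge0$, this implies $\Phi(z_t)D_t\le O(b_0(x_t))+\text{neg}$. So $N=\tilde O(\epsilon\sqrt H)$. Summing (19) and using Propositions 4(a) and 3 gives
$$I^{\hat\pi}(s_0)\ge u_{f^*}(z_0)-\tilde O(H^{1/2-\tau}).$$
Therefore $C_\alpha(Z^{\hat\pi})\ge\Theta_{f^*}(s_0)-\tilde O(H^{1/2-\tau})$, which is (18) by Proposition 4(b). □

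### 2.7 What the Markov Strategy Optimizes

Now fix the MDP and let $\gamma\to1$. The benefit of trading mean for variance at rate $\beta\ge0$ is
$$\Gamma(\beta)=\int\max_a\{-\Delta(x,a)+\beta\omega(x,a)\}\,d\mu.$$

- **(A4)** As $\beta\downarrow0$, $\Gamma(\beta)\sim\chi\beta^k$ for some $\chi>0$ and $1<k<3$. Moreover (A3) holds with $\tau=\min(k-1,1)$.

The regular case is $k=2$. For example, take two actions, and let $\omega$ refer to the one that $\pi_0$ does not select. Suppose that under $\mu$ the gap has a conditional density $\varrho(\cdot|\omega)$ that is bounded and right-continuous at zero. Then $\Gamma(\beta)/\beta^2\to\frac12\mathbb E[\varrho(0|\omega)(\omega^+)^2]$.

Define the unit $G=\chi H\Sigma^{-k}$, which has order $H^{1-k/2}$, and put
$$\operatorname{gain}(\pi)=\frac{C_\alpha(Z^\pi)-C_\alpha(Z^{\pi_0})}G,\qquad J_k(\alpha)=\frac1\alpha\,\mathcal G\Big[\frac{\phi^k}{\Phi^{k-1}}\Big](z_\alpha).$$

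**Theorem 2.** *Assume (A1)–(A4). For each $\gamma$, take any admissible iterate $U_n$ with $n\ge4n_0$. Let $\hat\pi$ be the policy of Algorithm 1, and let $\pi_\rho(x)\in\arg\max_a\rho(U_n(x,a))$. As $\gamma\to1$:*

*(a) Both $\sup_\pi\operatorname{gain}(\pi)$ and $\operatorname{gain}(\hat\pi)$ tend to $J_k(\alpha)$, and $J_k(\alpha)>\kappa_\alpha^k/(k+1)>(\kappa_\alpha/2)^k$.*

*(b) The supremum of the gain over stationary Markov policies, including randomized ones, tends to $(\kappa_\alpha/2)^k$.*

*(c) For every mixture $\rho$,*
$$\operatorname{gain}(\pi_\rho)\to\kappa_\rho^{k-1}\Big(\frac{k\kappa_\alpha}2-(k-1)\kappa_\rho\Big),\qquad\frac{\mathbb EZ^{\pi_\rho}-\mathbb EZ^{\pi_0}}G\to-(k-1)\kappa_\rho^k.$$

*In particular, $\rho=C_\alpha$ has limiting gain $(1-k/2)\kappa_\alpha^k$, which is zero for $k=2$ and negative for $k>2$. For every $k$, the mixture $\rho=\frac12\mathbb E+\frac12C_\alpha$ attains the limit in (b).*

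*Proof.* Under (A4), an error $\tilde O(H^{1/2-\tau})$ is $o(G)$.

(a) We have
$$0\le\bar f^*(z)\le\Phi(z)\,\Gamma\Big(\frac{\phi(z)}{\Phi(z)\Sigma}\Big),$$
with equality on the right for $z\ge-\log H$. Since $\omega$ is bounded, (A4) implies that $\Gamma(\beta)/\beta^k$ is bounded on $(0,\infty)$. So $H\bar f^*/G\to\phi^k/\Phi^{k-1}$ pointwise and boundedly. Dominated convergence in (18) gives both limits.

Start $Y$ at $z_\alpha$. For $t>0$, apply Jensen's inequality under the probability measure with density $\Phi(Y_t)/\alpha$:
$$\frac1\alpha\mathbb E\,\frac{\phi(Y_t)^k}{\Phi(Y_t)^{k-1}}>\Big(\frac{\mathbb E\phi(Y_t)}\alpha\Big)^k=\kappa_\alpha^ke^{-kt}.$$
Integrating against $e^{-t}$ gives the first inequality. The second is $2^k>k+1$.

(b) For a stationary policy $\pi$, put
$$f(x,z)=\sum_{a\in\mathcal A_\theta(x)}\pi(a|x)\Psi(x,z,a),\qquad(\bar\Delta,\bar\omega)=\int\sum_{a\in\mathcal A_\theta(x)}\pi(a|x)\,(\Delta,\omega)(x,a)\,d\mu.$$
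By (16), $f$ is 1-tame and $\mathbb E^\pi\Psi_t\le\mathbb E^\pi f(x_t,z_t)+\text{neg}$. By (11),
$$u_f=H\Big(-\bar\Delta\,\Phi+\frac{\bar\omega}{2\Sigma}\,\phi\Big),\qquad\frac{u_f(z_\alpha)}\alpha=H\Big(-\bar\Delta+\frac{\kappa_\alpha}{2\Sigma}\bar\omega\Big)\le H\,\Gamma\Big(\frac{\kappa_\alpha}{2\Sigma}\Big).\tag{20}$$
If $\operatorname{gain}(\pi)\ge0$, then $I^\pi(s)\ge0$ at $s=q_\alpha(Z^\pi)$. Propositions 3 and 4, with (20), then give $\operatorname{gain}(\pi)\le(\kappa_\alpha/2)^k+o(1)$, uniformly in $\pi$. The matching lower bound follows from (c) with $\kappa_\rho=\kappa_\alpha/2$.

(c) By (8), $\pi_\rho$ always selects from $\mathcal A_\theta$. With $f$ as in (b), we therefore have $\Psi_t=f(x_t,z_t)$, and $N=\tilde O(\epsilon\sqrt H)$ for every initial threshold. Thus $I^{\pi_\rho}(s)=u_f(z(x_0,s))+o(G)$ uniformly in $s$.

Put $\mathsf a=\bar\Delta\Sigma^k/\chi$ and $\mathsf b=\bar\omega\Sigma^{k-1}/\chi$. Proposition 4(b) and the limit $s\to\infty$ give, respectively,
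$$\operatorname{gain}(\pi_\rho)=-\mathsf a+\tfrac12\kappa_\alpha\mathsf b+o(1),\qquad\frac{\mathbb EZ^{\pi_\rho}-\mathbb EZ^{\pi_0}}G=-\mathsf a+o(1).\tag{21}$$

Suppose $\kappa_\rho>0$. For each fixed $t>0$, the definition of $\Gamma$ gives $-\mathsf a+t\mathsf b\le t^k+o(1)$. By (8), the action $\pi_\rho(x)$ maximizes $-\Delta+\kappa_\rho\omega/\Sigma$ up to $\tilde O(\epsilon)b_0(x)$. The $\mu$-average of this error is $\tilde O(\epsilon^2H^{-1/2})=o(\Sigma^{-k})$. Hence $-\mathsf a+\kappa_\rho\mathsf b=\kappa_\rho^k+o(1)$.

Subtract these two relations, let $\gamma\to1$, and then let $t\to\kappa_\rho$ from each side. This gives $\mathsf b\to k\kappa_\rho^{k-1}$ and $\mathsf a\to(k-1)\kappa_\rho^k$. Substituting in (21) proves the claim.

If $\kappa_\rho=0$, then (8) gives $\Delta(x,\pi_\rho(x))=\tilde O(\epsilon H^{-1/2})$. By (A3), $\pi_\rho$ differs from $\pi_0$ on a set of $\mu$-measure $\tilde O(\epsilon^{1+\tau})$. So $H\bar\Delta$ and $H|\bar\omega|/\Sigma$ are $\tilde O(\epsilon^{1+\tau}\sqrt H)=o(G)$, and both limits are zero. □

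The last case shows that the baseline $\pi_0$ can be replaced by the usual discounted risk-neutral policy.

The factor two has a simple source. A choice made at time $t$ affects the mean with weight $\gamma^t$ and the variance with weight $\gamma^{2t}$. The Markov strategy trades mean for variance at the rate appropriate to $t=0$, but it repeats that choice at all times. Summed over time, the variance receives only half the weight that the strategy assumes.

Theorem 2 also identifies the CVaR that the Markov strategy does optimize. Run at level $\alpha$, it is asymptotically the best stationary policy for the level $\alpha'$ defined by $\kappa_{\alpha'}=2\kappa_\alpha$. For $\alpha=0.25$, this is $\alpha'\approx0.014$.

## 3 Algorithm

Theorem 1 gives a safe way to reuse stored thresholds.

> **Algorithm 2** Training with stale thresholds
>
> 1. Start from any table and apply $2n_0$ risk-neutral distributional backups.
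> 2. Apply at least $2n_0$ threshold backups. At $(x,a)$, draw any stored threshold $s$, independently of the transition, and use $\psi=\max\{s,\ \min_{a'}\mathbb EU_n(x,a')-K\sqrt H\}$.
> 3. Execute Algorithm 1 at the desired level $\alpha$.

This sequence is admissible however old the stored thresholds are. Step 2 may also use risk-neutral backups, so the risk level can be chosen after training. If rewards cannot be tracked during execution, Theorem 2 recommends acting greedily with respect to $\frac12\mathbb E+\frac12C_\alpha$.

## 4 An Example

Let the states be independent and uniform on $[0,1]$. At each step, let $\xi$ be an independent noise, uniform on $[-1,1]$. Action $0$ pays $\xi$. Action $1$ buys insurance at a state-dependent price and pays $(\xi-x^{1/(k-1)})/2$, where $1<k<3$.

All reward densities are at most $1$, and they are at least $1/2$ on $[-1/2,0]$. So (A1) and (A2) hold. Direct calculation gives
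$$g=0,\quad h=0,\quad\pi_0=0,\quad\sigma^2=\tfrac13,\quad\Delta(x,1)=\tfrac12x^{1/(k-1)},\quad\omega(x,1)=\tfrac18.$$
For small $t$ and $\beta$, we have $\Pr(\operatorname{gap}\le t)=(2t)^{k-1}$ and $\Gamma(\beta)=(\beta/4)^k/(2k)$. Every exponent allowed by (A4) therefore occurs.

Take $k=2$, so that $G\to3/32$. To leading order, the three policies buy insurance as follows:

- The best stationary policy buys when $x\le\kappa_\alpha/(8\Sigma)$.
- The Markov strategy buys when $x\le\kappa_\alpha/(4\Sigma)$. The extra purchases cancel its entire CVaR gain.
- Algorithm 1, for bounded $z_t$, buys when $x\le\phi(z_t)/(4\Phi(z_t)\Sigma)$. It insures more when it is ahead of its threshold.

Numerical integration gives $J_2(0.25)\approx0.73$ and $J_2(0.5)\approx0.34$. At these two levels, the best stationary policy obtains about 55% and 47% of the available gain. The threshold strategy obtains all of it in the limit, and the Markov strategy obtains none.

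For $k<2$, the advantage of the threshold strategy over every stationary policy grows like $H^{1-k/2}$. For $k>2$, the Markov strategy is eventually worse than risk-neutral control in both mean and CVaR.

## 5 Conclusion and Future Work

In mixing MDPs with noisy rewards and a margin, one return distribution per state-action pair suffices for asymptotically optimal static CVaR control. The necessary dependence on history can be supplied entirely during execution. The standard Markov strategy instead optimizes at the wrong risk level, and a fixed mixture with the mean corrects that level.

These results concern exact backups and large horizons, and we have not optimized the constants. Sampling error and finite quantile representations remain to be analyzed. The mixing assumption excludes irreversible choices, such as those in the counterexamples of Lim and Malik. It would be useful to know whether augmentation can be confined to the states where such choices are made.
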